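\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\id}{\mathbf{1}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\Iloc}{I_{\mathrm{loc}}}
\newcommand{\LOCC}{\mathrm{LOCC}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\ALL}{\mathrm{ALL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{Large deviations for estimating the spectrum\\ of a density matrix with LOCC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
As far as the asymptotic mean square error is concerned, local operations and classical communication (LOCC) estimate the spectrum of a density matrix as well as collective measurements do. Here the corresponding question for large deviations is answered. A single-copy formula is proved which characterizes all convex rate functions that LOCC can attain, and separable measurements are shown to attain no others. The collective rate of Keyl and Werner is replaced, to within one bit in every dimension, by a divergence that depends on majorization. The local efficiency of LOCC is $1$ at a simple spectrum and exactly $1/(m+1)$ when the largest multiplicity is $m\geq2$. The agreement between LOCC and separable measurements relies on unitary invariance: for some finite families of states, separable measurements almost reach the collective error exponent while LOCC loses a factor proportional to the dimension.
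\end{abstract}

\section{Introduction}
Suppose that $N$ copies of a $d$-dimensional state $\rho$ are given and that its spectrum $p$ is wanted. \cite{Ballester} showed that the quantum Cram\'er-Rao bound for this problem is attained with LOCC: the eigenbasis is estimated from $N^\mu$ copies, $1/2<\mu<1$, and the other copies are measured in that basis. The qubit case is treated in \cite{Bagan}.

The mean square error says little about the probability of a large error. For collective measurements this probability was found by \cite{KW}. Their estimator falls near $q$ with probability about $e^{-ND(q\|p)}$, where $D$ is the relative entropy, and this rate is optimal \cite{Hayashi02}. The later work of \cite{Keyl}, \cite{BCV} and \cite{Grootveld} also concerns collective measurements, and the bounds of \cite{BST} for unentangled measurements concern a fixed confidence level. The LOCC counterpart of the Keyl-Werner theorem does not appear to be known.

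The two-step argument cannot supply it, because the failure probability of the first step is not exponentially small in $N$. Error exponents of adaptive measurements are known for two fixed states \cite{Hayashi09} and for convex hypotheses \cite{BHLP}. But the states with a given spectrum do not form a convex set, and all their convex hulls contain $\id/d$. In classical adaptive experiments with a fixed budget there is a natural bound, obtained by telling the experimenter in advance what the data will look like. \cite{KTH} attain this bound only under an additional condition.

The main result of this paper (theorem \ref{th:main}) is that, for the spectrum and for every convex loss, the quantum version of that bound holds for all separable measurements and is attained by measuring one copy at a time. The following is also proved.
\begin{itemize}
\item The best LOCC rate for reporting $q$ lies between $\min_{r\prec p}D(q\|r)$ and the same number plus $\log2$, where $\prec$ denotes majorization. For spectra of full rank it equals the Keyl-Werner rate if and only if $q_k/p_k$ is nonincreasing (theorem \ref{th:rate}).
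\item Near a spectrum of full rank with largest multiplicity $m\geq2$, LOCC attains exactly a fraction $1/(m+1)$ of the Keyl-Werner rate (theorem \ref{th:eff}).
\item In tests about the spectrum, separable measurements improve the LOCC error exponent by a factor of at most $2$. In general tests the factor is unbounded (corollary \ref{cor:tests} and theorem \ref{th:gap}).
\end{itemize}

Section \ref{sec:prelim} fixes the figure of merit. The strategy and the main result are given in section \ref{sec:strategy}, and the risk of the strategy is bounded in section \ref{sec:risk}. Section \ref{sec:heur} explains the idea of the proof and section \ref{sec:rig} carries it out. Sections \ref{sec:compare} to \ref{sec:gap} contain the other results, whose longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
Logarithms are natural and $d\geq2$. Let $\Delta$ be the set of probability vectors with $p_1\geq\dots\geq p_d$. Write $\spec\rho\in\Delta$ for the spectrum of $\rho$, and $\sigma_q=\diag(q)$.

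Measurements on $N$ copies have finitely many outcomes $\omega$, whose distribution in the state $\rho^{\otimes N}$ is denoted by $P_\rho$. A measurement is \emph{sequential} if each copy is measured once, in a way that may depend on the earlier outcomes. It is \emph{LOCC} if it consists of finitely many adaptively chosen instruments, each acting on one copy; a copy may be visited many times. It is \emph{separable} (SEP) if its elements are sums of tensor products of positive matrices. After splitting outcomes, each element is then a single product $F_{\omega1}\otimes\dots\otimes F_{\omega N}$. Each of these classes is contained in the next, and all are contained in the class ALL of arbitrary measurements.

The formulas below involve rank-one measurements on one copy, that is, measures $M$ on the unit sphere with $\int|u\ran\lan u|M(du)=\id$. Put
\[
D_M(\sigma\|\rho)=\int\Big(s\log\frac sr-s+r\Big)M(du),\qquad s=\lan u|\sigma|u\ran,\quad r=\lan u|\rho|u\ran .
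\]
This is the relative entropy of the outcome distributions, since $r-s$ integrates to zero. The integrand is nonnegative, so $D_M$ is lower semicontinuous in $(\sigma,\rho)$ by Fatou's lemma. The \emph{uniform} measurement is $d$ times the invariant probability measure $du$. It is informationally complete, so the Pinsker and Hoffman-Wielandt inequalities give a constant $c_d>0$ with
\begin{equation}\label{eq:unif}
D_{\mathrm{unif}}(\sigma\|\rho)\geq c_d\|\sigma-\rho\|_2^2\geq c_d\|\spec\sigma-\spec\rho\|_2^2 .
\end{equation}

Let $K\subset\Delta$ be a nonempty closed set of possible spectra, and $\mathcal S_K=\{\rho:\spec\rho\in K\}$. Let $A$ be a compact convex subset of a Euclidean space, the set of possible answers. A \emph{convex loss} is a continuous function $L:A\times K\to\mathbb R$ which is convex in its first argument. The figure of merit for a class $\mathcal C$ of measurements is the exponential risk
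\[
R_N^{\mathcal C}(L)=\inf\ \sup_{\rho\in\mathcal S_K}\esp_\rho\, e^{NL(\hat a,\spec\rho)},
\]
where the infimum is over measurements in $\mathcal C$ and estimators $\hat a(\omega)\in A$.

This quantity decides which rate functions can be attained. Indeed, $R_N^{\mathcal C}(L)\leq e^{o(N)}$ holds if and only if some sequence of strategies in $\mathcal C$ satisfies
\begin{equation}\label{eq:ld}
P_\rho(\hat a\in B)\leq\exp\Big(-N\inf_{a\in B}L(a,\spec\rho)+o(N)\Big)
\end{equation}
uniformly in $B\subset A$ and $\rho\in\mathcal S_K$. One direction is Markov's inequality, and the other follows by cutting $A$ into finitely many small cells. The Keyl-Werner estimator satisfies (\ref{eq:ld}) with $L(a,p)=D(a\|p)$.

\section{Estimation strategy}\label{sec:strategy}
For states $\tau_1,\dots,\tau_n$, a probability vector $\pi$ with positive entries and a matrix $F\geq0$, define
\begin{equation}\label{eq:gh}
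g_\pi(F)=\prod_{j=1}^n(\tr\tau_jF)^{\pi_j},\qquad
h(\pi)=\inf\Big\{\sum_xg_\pi(F_x):F_x\geq0,\ \sum_xF_x=\id\Big\},
\end{equation}
the sums being finite. A measurement which nearly attains $h(\pi)$ is one that separates the heavily weighted states well.

The strategy uses a grid of states $\tau_j\geq t\id/d$, with $0<t<1$, and a continuous convex loss $\ell_j:A\to\mathbb R$ for each of them. These will be chosen in section \ref{sec:mainproof}. There are also two parameters $\delta,\eta>0$. Start with weights $z_1=\dots=z_n=1$ and treat each copy in turn as follows.
\begin{enumerate}
\item Set $\pi_j=z_j^\eta/\sum_iz_i^\eta$. Record a provisional answer $a$ which minimizes $\sum_j\pi_j\ell_j(a)$.
\item Measure the copy with nonzero elements $F_x$ such that $\sum_xg_\pi(F_x)\leq e^\delta h(\pi)$.
\item If the outcome is $x$, multiply each $z_j$ by $e^{\ell_j(a)}\tr\tau_jF_x$.
\end{enumerate}
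The estimate $\hat a$ is the average of the $N$ provisional answers. The scheme is modelled on the approachability strategies of \cite{Blackwell}, with multiplicative weights as in \cite{FS}.

\begin{theorem}\label{th:main}
For a convex loss $L$ let
\begin{equation}\label{eq:V}
V(L)=\sup_{q\in\Delta}\ \inf_{a\in A,\,M}\ \sup_{\rho\in\mathcal S_K}\big[L(a,\spec\rho)-D_M(\sigma_q\|\rho)\big].
\end{equation}
Then $R_N^{\SEP}(L)\geq e^{NV(L)}$ for every $N$, and
\[
\lim_{N\to\infty}\frac1N\log R_N^{\LOCC}(L)=\lim_{N\to\infty}\frac1N\log R_N^{\SEP}(L)=V(L).
\]
Sequential measurements suffice to attain the limit. In particular, (\ref{eq:ld}) can be achieved with LOCC, or with separable measurements, if and only if $V(L)\leq0$.
\end{theorem}

Note that $\min L\leq V(L)\leq\max L$; for the first inequality take $q\in K$ and $\rho=\sigma_q$.

\section{The risk in the adaptive scheme}\label{sec:risk}
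\begin{lemma}\label{lem:pot}
Suppose that
\begin{equation}\label{eq:cond}
\min_{a\in A}\sum_j\pi_j\ell_j(a)+\log h(\pi)\leq v\qquad\text{for all }\pi .
\end{equation}
Let $b=\log(d/t)+\max_{j,a}\ell_j(a)-\min_{j,a}\ell_j(a)$. Then the strategy satisfies, for every $j$,
\[
\esp_{\tau_j}e^{N\ell_j(\hat a)}\leq n^{1/\eta}\,e^{N(v+\delta+\eta b^2/8)} .
\]
\end{lemma}
\begin{proof}
Put $\Phi(z)=(\sum_jz_j^\eta)^{1/\eta}$. In one step the outcome $x$ multiplies $z_j$ by $y_{xj}=e^{\ell_j(a)}\tr\tau_jF_x$. Since $\tr\tau_jF_x/\tr F_x\in[t/d,1]$, the numbers $\log y_{xj}$, for fixed $x$, lie in an interval of length $b$. By Hoeffding's lemma, $\Phi$ is multiplied by
\[
\Big(\sum_j\pi_jy_{xj}^\eta\Big)^{1/\eta}\leq e^{\eta b^2/8}\prod_jy_{xj}^{\pi_j}
=e^{\eta b^2/8}\,e^{\sum_j\pi_j\ell_j(a)}\,g_\pi(F_x).
\]
The sum of the right-hand side over $x$ is at most $e^{v+\delta+\eta b^2/8}$. By induction, the final weights $z(\omega)$ satisfy
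\[
\sum_\omega\Phi(z(\omega))\leq n^{1/\eta}e^{N(v+\delta+\eta b^2/8)},
\]
where $\omega$ runs over all records of outcomes. If $a_1,\dots,a_N$ are the provisional answers, convexity gives
$\Phi(z(\omega))\geq z_j(\omega)=P_{\tau_j}(\omega)e^{\sum_i\ell_j(a_i)}\geq P_{\tau_j}(\omega)e^{N\ell_j(\hat a)}$.
\end{proof}
It remains to establish (\ref{eq:cond}) with $v$ close to $V(L)$.

\section{Heuristic argument}\label{sec:heur}
Data produced by $\rho$ imitate another state $\sigma$ at a cost of $D_M(\sigma\|\rho)$ per copy. Thus $V(L)$ describes an experimenter who is told $\sigma$ beforehand and chooses $a$ and $M$ accordingly. A real experimenter has two handicaps. First, $\sigma$ is not known and may change during the experiment. The weights take care of this. Second, the frequencies seen in a large deviation need not be those of any state.

The second handicap is visible in the problem dual to (\ref{eq:gh}). Its solution is a Hermitian matrix $Y$ with $\tr Y=h(\pi)$ and $\lan u|Y|u\ran\leq g_\pi(|u\ran\lan u|)$. If $Y$ were positive, the state $\sigma=Y/h(\pi)$ would satisfy $\sum_j\pi_jD_M(\sigma\|\tau_j)\leq-\log h(\pi)$ for all $M$, and (\ref{eq:cond}) would follow from (\ref{eq:V}). In general $Y$ has negative eigenvalues. However, a relative phase between its positive and negative subspaces can be applied to each $\tau_j$ without changing the spectrum. Averaging over this phase removes the negative part of $Y$.

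\section{Rigorous argument}\label{sec:rig}
\subsection{Some intermediate results}
The first lemma is the reduction used for Stein's lemma with separable measurements in \cite{Hayashi06}. Its analogue for the Fisher information is in \cite{GM}.
\begin{lemma}\label{lem:sep}
For every separable measurement on $N$ copies and every state $\sigma$, there is a single-copy measurement $M$ such that $D(P_\sigma\|P_\rho)\leq ND_M(\sigma\|\rho)$ for all $\rho$.
\end{lemma}
\begin{lemma}\label{lem:dual}
Let $\tau_1,\dots,\tau_n$ be arbitrary states.
\begin{enumerate}
\item $h(\pi)$ is the maximum of $\tr Y$ over Hermitian $Y$ with $\lan u|Y|u\ran\leq g_\pi(|u\ran\lan u|)$ for all $u$.
\item Every LOCC measurement on $N$ copies satisfies $\sum_\omega\prod_jP_{\tau_j}(\omega)^{\pi_j}\geq h(\pi)^N$.
\end{enumerate}
\end{lemma}
Both lemmas are proved in appendix \ref{app:lemmas}. The next one is the step that makes unitary invariance useful.
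\begin{lemma}\label{lem:phase}
Let $\tau_1,\dots,\tau_n$ have full rank. For every $\pi$ there are a state $\sigma$ and unitaries $U_\phi$ such that, for every $M$,
\[
\sum_j\pi_j\int_0^{2\pi}D_M(\sigma\|U_\phi^\dagger\tau_jU_\phi)\,\frac{d\phi}{2\pi}\leq-\log h(\pi).
\]
\end{lemma}
\begin{proof}
Take a maximizer $Y$ in lemma \ref{lem:dual}(i). Let $Y_+$ be its positive part and $\Pi$ the projector onto the support of $Y_+$. Since the $\tau_j$ have full rank, $\tr Y_+\geq h(\pi)>0$. Set
\[
\sigma=Y_+/\tr Y_+,\qquad U_\phi=\Pi+e^{i\phi}(\id-\Pi).
\]
For vectors $v\neq0$ and $w$ one has $\|v+e^{i\phi}w\|\geq\big|\|v\|+e^{i\phi}\lan v|w\ran/\|v\|\big|$. By Jensen's formula, the average of $\log\|v+e^{i\phi}w\|^2$ over $\phi$ is therefore at least $\log\|v\|^2$.

Let $s=\lan u|\sigma|u\ran>0$, and apply this with $v=\tau_j^{1/2}\Pi u$ and $w=\tau_j^{1/2}(\id-\Pi)u$. The result is
\[
\sum_j\pi_j\int_0^{2\pi}\log\lan u|U_\phi^\dagger\tau_jU_\phi|u\ran\frac{d\phi}{2\pi}
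\geq\log g_\pi(\Pi|u\ran\lan u|\Pi)\geq\log\lan u|\Pi Y\Pi|u\ran\geq\log s+\log h(\pi).
\]
Multiply by $s$ and integrate against $M$, using $\int s\,M(du)=1$.
\end{proof}

\subsection{Proof of the main result}\label{sec:mainproof}
Write $V=V(L)$.

\emph{Lower bound.} Fix a separable strategy and $q\in\Delta$. Take $M$ from lemma \ref{lem:sep} with $\sigma=\sigma_q$, and let $a=\esp_\sigma\hat a\in A$. Jensen's inequality, applied to the logarithm and then to $L$, gives
\[
\log\esp_\rho e^{NL(\hat a,\spec\rho)}\geq N\esp_\sigma L(\hat a,\spec\rho)-D(P_\sigma\|P_\rho)
\geq N\big[L(a,\spec\rho)-D_M(\sigma_q\|\rho)\big].
\]
Neither $a$ nor $M$ depends on $\rho$. Taking the supremum over $\rho$ and then over $q$ yields $R_N^{\SEP}(L)\geq e^{NV}$.

\emph{Upper bound.} Fix $\delta\in(0,1/2)$ and write $\rho^{[t]}=(1-t)\rho+t\id/d$. For each $q$ choose $(a_q,M_q)$ for which the inner supremum in (\ref{eq:V}) is less than $V+\delta$. The function
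\[
(q',\rho,t)\mapsto L(a_q,\spec\rho)-D_{M_q}(\sigma_{q'}\|\rho^{[t]})
\]
is upper semicontinuous, and $\mathcal S_K$ is compact. Hence the function stays below $V+\delta$ for all $\rho\in\mathcal S_K$ when $q'$ is near $q$ and $t$ is small. Finitely many of these neighbourhoods cover $\Delta$, so one value $t\in(0,\delta]$ serves for all of them. Since $\mathcal S_K$ is unitarily invariant, it follows that for \emph{every} state $\sigma$ there is a pair $(a,M)$ with
\begin{equation}\label{eq:reg}
L(a,\spec\rho)\leq V+\delta+D_M(\sigma\|\rho^{[t]})\qquad\text{for all }\rho\in\mathcal S_K .
\end{equation}

By compactness and uniform continuity, there are $\rho_1,\dots,\rho_n\in\mathcal S_K$ such that each $\rho\in\mathcal S_K$ has an index $j$ with
\begin{equation}\label{eq:net}
\|\rho-\rho_j\|_\infty\leq t/d,\qquad L(\cdot,\spec\rho)\leq L(\cdot,\spec\rho_j)+\delta .
\end{equation}
Run the strategy with $\tau_j=\rho_j^{[t]}$, $\ell_j=L(\cdot,\spec\rho_j)$ and $\eta=8\delta/b^2$.

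Given $\pi$, take $\sigma$ and $U_\phi$ from lemma \ref{lem:phase}, and $(a,M)$ from (\ref{eq:reg}). Apply (\ref{eq:reg}) to $\rho=U_\phi^\dagger\rho_jU_\phi$. This state has the spectrum of $\rho_j$, and $\rho^{[t]}=U_\phi^\dagger\tau_jU_\phi$. Averaging over $j$ and $\phi$ gives
\[
\sum_j\pi_j\ell_j(a)\leq V+\delta-\log h(\pi).
\]
So (\ref{eq:cond}) holds with $v=V+\delta$.

Finally, (\ref{eq:net}) implies $(1-t)\rho\leq\tau_j$, and hence $P_\rho\leq(1-t)^{-N}P_{\tau_j}\leq e^{2N\delta}P_{\tau_j}$. Lemma \ref{lem:pot} now gives
\[
\sup_{\rho\in\mathcal S_K}\esp_\rho e^{NL(\hat a,\spec\rho)}\leq e^{3N\delta}\max_j\esp_{\tau_j}e^{N\ell_j(\hat a)}\leq n^{1/\eta}e^{N(V+6\delta)} .
\]
Here $n$ and $\eta$ do not depend on $N$. Letting $N\to\infty$ and then $\delta\to0$ completes the proof. \qed

\section{Comparison with collective measurements}\label{sec:compare}
A sequence of estimators $\hat p\in\Delta$ is \emph{consistent} if $\hat p\to\spec\rho$ in probability for every $\rho$. Its rate of reporting $q$ when the spectrum is $p$ is
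\[
I(q,p)=\sup_{O}\ \liminf_{N\to\infty}-\frac1N\log\sup_{\spec\rho=p}P_\rho(\hat p\in O),
\]
where $O$ runs over the neighbourhoods of $q$. The best collective value is $D(q\|p)$. Define
\[
\Iloc(q,p)=\sup_M\min_{\spec\rho=p}D_M(\sigma_q\|\rho),\qquad D_\prec(q\|p)=\min_{r\prec p}D(q\|r).
\]
Here $r\prec p$ means that $r$ is a convex combination of permutations of $p$. By the Schur-Horn theorem, such $r$ are exactly the diagonals of the states with spectrum $p$.

Max-min quantities like $\Iloc$ go back to \cite{Chernoff}; see \cite{Price} for sequential quantum tests. Point (i) below is of this familiar kind, and the other points evaluate the quantity.

\begin{theorem}\label{th:rate}
Let $q\neq p$ be in $\Delta$.
\begin{enumerate}
\item The supremum of $I(q,p)$ over consistent LOCC estimators is $\Iloc(q,p)$. The same holds for separable measurements.
\item In every dimension,
\[
D_\prec(q\|p)\leq\Iloc(q,p)\leq D_\prec(q\|p)+\log2 .
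\]
The constant $\log 2$ cannot be replaced by one smaller than Euler's constant $\gamma=0.577\ldots$ The two-step estimator of \cite{Ballester}, with its frequencies sorted, has $I(q,p)\geq D_\prec(q\|p)$.
\item If $p_d,q_d>0$, then $\Iloc(q,p)=D(q\|p)$ if and only if $q_1/p_1\geq\dots\geq q_d/p_d$.
\item Let $p^{(m)}$ be the spectrum of $\sigma_p\otimes\id_m/m$. If $p_d>0$, then $\Iloc(q^{(m)},p^{(m)})\to D_\prec(q\|p)$ as $m\to\infty$.
\end{enumerate}
\end{theorem}
The proof is in appendix \ref{app:rate}. Thus the two-step estimator is within one bit per copy of every consistent separable estimator, and it is optimal among them in the limit (iv). In that limit the collective rate remains $D(q\|p)$, while the LOCC rate tends to zero whenever $q\prec p$.

The next result concerns small errors, uniformly over a neighbourhood. Let $p^*\in\Delta$ have positive entries. The \emph{efficiency} of a class of measurements at $p^*$ is the supremum of all $c$ such that (\ref{eq:ld}) can be achieved with $A=\Delta$, $L(a,p)=cD(a\|p)$ and $K$ some closed neighbourhood of $p^*$ consisting of positive vectors. Collective measurements have efficiency $1$.

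\begin{theorem}\label{th:eff}
Let $m$ be the largest multiplicity of an entry of $p^*$. The efficiency at $p^*$ of LOCC, and of separable measurements, is $1$ if $m=1$ and $1/(m+1)$ if $m\geq2$.
\end{theorem}
The proof is in appendix \ref{app:eff}. Its upper bound is a version of the inequality of \cite{GM}, and its lower bound rests on theorem \ref{th:main}.

\section{Estimation of bipartite pure state entanglement}
Suppose that the Schmidt coefficients of a pure state on $\mathbb C^d\otimes\mathbb C^d$ are estimated by measuring the first factor only, as proposed in \cite{Ballester}. The previous results then apply to the reduced state. By theorem \ref{th:eff}, near a maximally entangled state, measuring copy by copy takes $d+1$ times as many copies as a collective measurement to give the same exponential guarantee.

At the other extreme, let the true state be a product state. The Keyl-Werner estimator never reports any entanglement for it. By (\ref{eq:euler}) below, every consistent separable estimator reports nearly maximal entanglement with probability at least $e^{-\gamma N-o(N)}$, for some product state, however large $d$ is.

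\section{Tests with and without unitary invariance}\label{sec:gap}
For a test between finitely many hypotheses, let $\xi_{\mathcal C}=\liminf_N-\frac1N\log\epsilon_N$, where $\epsilon_N$ is the infimum of the worst-case error probability over the class $\mathcal C$.

\begin{corollary}\label{cor:tests}
If the hypotheses are $\spec\rho\in K_i$, for disjoint closed sets $K_1,\dots,K_n$, then $\xi_{\SEP}\leq2\xi_{\LOCC}$.
\end{corollary}
\begin{proof}
Let $0<\xi<\xi_{\SEP}$. Let $A$ be the probability simplex on $n$ points, and set $L(a,p)=\xi(1-a_i)$ for $p\in K_i$. A good separable test, which answers with a vertex of $A$, has exponential risk at most $2$ for large $N$. Hence $V(L)\leq0$. Take the LOCC estimator of theorem \ref{th:main} and choose its largest coordinate. An error implies $L\geq\xi/2$, so (\ref{eq:ld}) gives $\xi_{\LOCC}\geq\xi/2$.
\end{proof}

Separable measurements need not be LOCC \cite{Bennett}, but one might expect the difference to disappear for many identical copies. It does for the mean square error of a qubit \cite{GM}, and the numerical results of \cite{Calsamiglia} for two qubit states are consistent with this expectation. \cite{CWY} ask the analogous question for two states shared by a fixed set of parties. For several hypotheses, with one party for each copy, the expectation is false.

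\begin{theorem}\label{th:gap}
Let $d$ be a power of $2$ and $\delta>0$. There is a finite family of full rank states on $\mathbb C^{3d}$ for which the problem of identifying the state satisfies
\[
\xi_{\SEP}\geq(1-\delta)\,\xi_{\ALL}\qquad\text{and}\qquad\xi_{\LOCC}\leq\frac3{d+1}\,\xi_{\SEP},
\]
with $0<\xi_{\SEP}<\infty$.
\end{theorem}

The proof is in appendix \ref{app:gap}. It uses the following lemma. Perfect exclusion of a state by collective measurements on several copies is known \cite{PBR}, \cite{Roy}, and so are gaps between global and LOCC exclusion of product states \cite{Manna}. The point here is that a separable measurement suffices, however close the states are.

\begin{lemma}\label{lem:excl}
Let $\psi_1,\psi_2,\psi_3$ be linearly independent unit vectors in $\mathbb C^3$. For all large $m$ there is a separable measurement $\{F_1,F_2,F_3\}$ on $m+1$ copies such that outcome $j$ never occurs in the state $\psi_j^{\otimes(m+1)}$.
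\end{lemma}
\begin{proof}
Let $Q_j=\id-|\psi_j\ran\lan\psi_j|$. A nonzero Hermitian $Z$ with $Q_jZQ_j=0$ has the form $|\psi_j\ran\lan v|+|v\ran\lan\psi_j|$. So it has rank at most $2$, and its range contains $\psi_j$. This cannot hold for all three $j$. Taking orthogonal complements, $\id=C_1+C_2+C_3$ for some Hermitian $C_j=Q_jC_jQ_j$.

Let $R=\frac13\sum_j|\psi_j\ran\lan\psi_j|$. Then $\|R\|_\infty<1$, so $3\|C_j\|_\infty\|R\|_\infty^m\leq1$ for large $m$. With $\Sym$ denoting the average over permutations of the copies, put
\[
F_j=\Sym\Big[\tfrac13Q_j\otimes\sum_{k=0}^{m-1}R^{\otimes k}\otimes\id^{\otimes(m-k)}+C_j\otimes R^{\otimes m}\Big].
\]
The terms with $k\geq1$ are products of positive matrices. The remaining part, $\frac13Q_j\otimes\id^{\otimes m}+C_j\otimes R^{\otimes m}$, is diagonal in a product basis and has nonnegative eigenvalues. So $F_j$ is separable. Every term annihilates $\psi_j^{\otimes(m+1)}$.

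Let $S_k=\Sym[R^{\otimes k}\otimes\id^{\otimes(m+1-k)}]$. Since $\frac13\sum_jQ_j=\id-R$, one gets $\sum_jF_j=\sum_{k<m}(S_k-S_{k+1})+S_m=\id$.
\end{proof}

\section{Conclusions}
The convex rate functions attainable in spectrum estimation with LOCC have been characterized. Having to learn the right measurement from the data costs nothing in the exponent, and separable measurements bring no improvement. Collective measurements do, in contrast with what happens for the pointwise mean square error. They gain a factor $m+1$ near an $m$-fold eigenvalue, and they protect much better against reporting a state as more mixed than it is.

Three questions are not settled here. The exact exponent for nonconvex losses is unknown; for tests, the LOCC and separable values have only been shown to agree within a factor $2$. The best constant in theorem \ref{th:rate}(ii) has only been located between $\gamma$ and $\log2$. Finally, the strategy uses a grid of states, and it is not known whether it can be made computationally efficient in $d$.

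\appendix
\section{Proofs of lemmas \ref{lem:sep} and \ref{lem:dual}}\label{app:lemmas}
\emph{Lemma \ref{lem:sep}.} Define
\[
G_{\omega i}=\frac1N\Big(\prod_{k\neq i}\tr\sigma F_{\omega k}\Big)F_{\omega i}.
\]
Evaluate the identity $\sum_\omega\bigotimes_kF_{\omega k}=\id$ in the state $\sigma$ on all copies but the $i$th. This gives $\sum_\omega G_{\omega i}=\id/N$, so the $G_{\omega i}$ form a single-copy measurement. Moreover $\tr\sigma G_{\omega i}=P_\sigma(\omega)/N$, and therefore
\[
D(P_\sigma\|P_\rho)=\sum_{\omega,i}P_\sigma(\omega)\log\frac{\tr\sigma F_{\omega i}}{\tr\rho F_{\omega i}}
=N\sum_{\omega,i}\tr\sigma G_{\omega i}\,\log\frac{\tr\sigma G_{\omega i}}{\tr\rho G_{\omega i}} .
\]
Let $M$ be a rank-one refinement of $\{G_{\omega i}\}$. Refining cannot decrease the relative entropy. \qed

\medskip\noindent\emph{Lemma \ref{lem:dual}.} For $F\geq0$ let $\hat g(F)$ be the infimum of $\sum_xg_\pi(F_x)$ over finite decompositions of $F$ into positive matrices. Then $0\leq\hat g\leq g_\pi$ and $\hat g(\id)=h(\pi)$. The function $\hat g$ is subadditive and positively homogeneous, hence convex.

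(i) Since $\id$ is an interior point of the positive cone, $\hat g$ has a subgradient $Y$ there. Homogeneity gives $\tr Y=h(\pi)$ and $\tr YF\leq\hat g(F)\leq g_\pi(F)$ for all $F\geq0$. Conversely, $g_\pi$ is superadditive by H\"older's inequality. So any $Y$ as in the statement satisfies $\tr YF\leq g_\pi(F)$ for all $F\geq0$, and hence $\tr Y\leq h(\pi)$.

(ii) Each partial record of an LOCC protocol corresponds to an element $F_1\otimes\dots\otimes F_N$. The next instrument splits one factor into a sum of positive matrices. By subadditivity and nonnegativity, the sum of $\prod_i\hat g(F_i)$ over the records does not decrease under this operation. It starts at $h(\pi)^N$. At the end it is at most $\sum_\omega\prod_ig_\pi(F_{\omega i})=\sum_\omega\prod_jP_{\tau_j}(\omega)^{\pi_j}$. \qed

\section{Proof of theorem \ref{th:rate}}\label{app:rate}
(i) Consider a consistent separable estimator and let $\sigma=\sigma_q$. By lemma \ref{lem:sep}, for each $N$ there is a $\rho$ with spectrum $p$ such that
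\[
N\Iloc(q,p)\geq D(P_\sigma\|P_\rho)\geq-P_\sigma(\hat p\in O)\log P_\rho(\hat p\in O)-\log2 .
\]
Since $P_\sigma(\hat p\in O)\to1$, it follows that $I(q,p)\leq\Iloc(q,p)$.

Conversely, let $0<c<\Iloc(q,p)$. By lower semicontinuity there are $M$ and $r>0$ such that $\|p-q\|_2>3r$, and $D_M(\sigma_{q'}\|\rho)>c$ whenever $\|q'-q\|_2\leq3r$ and $\spec\rho=p$. Let $B$ be the closed ball of radius $2r$ about $q$ in $\Delta$. Take $K=B\cup\{p\}$, $A=[0,1]$ and
\[
L(a,p)=ca,\qquad L(a,p')=c_dr^2(1-a)\quad(p'\in B).
\]
Then $V(L)\leq0$: for $\|q'-q\|_2\leq3r$ use $a=1$ and $M$, and for other $q'$ use $a=0$ and (\ref{eq:unif}). Theorem \ref{th:main} provides an LOCC statistic $\hat a$ which tends to $1$ in probability when $\spec\rho\in B$. When $\spec\rho=p$, it exceeds $1-\delta$ with probability at most $e^{-Nc(1-\delta)+o(N)}$.

Set aside $\lceil\sqrt N\rceil$ copies for a consistent tomographic estimate $\tilde p$. Report $p$ if $\|\tilde p-q\|_2<r$ and $\hat a\leq1-\delta$, and report $\tilde p$ otherwise. This estimator is consistent and has $I(q,p)\geq c(1-\delta)$.

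\medskip
(ii) Measuring in the standard basis gives $\Iloc\geq D_\prec$. In the two-step estimator, conditionally on the first step, the $N-o(N)$ remaining outcomes are independent with a common distribution $r\prec p$. The method of types, the permutation invariance of $\{r:r\prec p\}$ and the lower semicontinuity of $D_\prec(\cdot\|p)$ give $I(q,p)\geq D_\prec(q\|p)$.

For the upper bound, the following theorem of \cite{Konig} is used. If $\zeta_k$ are independent and uniform on the unit circle, then for all complex $a_k$,
\[
\esp\log\Big|\sum_ka_k\zeta_k\Big|^2\geq\log\sum_k|a_k|^2-\log2 .
\]
Let $r$ attain $D_\prec(q\|p)$, and let $\rho=\sum_j|v_j\ran\lan v_j|$ have spectrum $p$ and diagonal $r$. Put $W=\diag(\zeta)$. For a fixed $u$, the variables $X_j=|\lan v_j|W|u\ran|^2$ have means $\mu_j$ with sum $\mu=\lan u|\diag(r)|u\ran$. Omit the terms with $\mu_j=0$. Concavity of the logarithm and K\"onig's inequality give
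\[
\esp\log\lan u|W^\dagger\rho W|u\ran\geq\sum_j\frac{\mu_j}\mu\,\esp\log\frac{\mu X_j}{\mu_j}\geq\log\mu-\log2 .
\]
Hence, for every $M$,
\[
\esp D_M(\sigma_q\|W^\dagger\rho W)\leq D_M(\sigma_q\|\diag(r))+\log2\leq D(q\|r)+\log2 .
\]

Now let $q$ be uniform and $p=(1,0,\dots,0)$, so that $D_\prec(q\|p)=0$. For every $M$, the average of $D_M(\sigma_q\|\rho)$ over all pure $\rho$ equals $-\int\log(d|u_1|^2)\,du$. The uniform measurement gives this value for each pure $\rho$. Since $|u_1|^2$ has the $\mathrm{Beta}(1,d-1)$ distribution,
\begin{equation}\label{eq:euler}
\Iloc(q,p)=\sum_{k=1}^{d-1}\frac1k-\log d ,
\end{equation}
which increases to $\gamma$.

\medskip
(iii) Taking $\rho=\sigma_p$ shows that $\Iloc(q,p)\leq D(q\|p)$. If $q_k/p_k$ is nonincreasing and $r\prec p$, then $\sum_kr_kq_k/p_k\leq1$ by the rearrangement inequality. Thus
\[
D(q\|r)-D(q\|p)\geq-\log\sum_kq_kr_k/p_k\geq0,
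\]
and equality follows from (ii).

Suppose instead that $q_k/p_k<q_l/p_l$ for some $k<l$. This forces $p_k>p_l$. Since $p_d>0$, the function $M\mapsto D_M(\sigma_q\|\rho)$ is weakly continuous for each $\rho$ with spectrum $p$. The set of all $M$ is weakly compact, so some $M$ attains $\Iloc(q,p)$.

Assume that $\Iloc(q,p)=D(q\|p)$. Then $D_M(\sigma_q\|\sigma_p)=D(q\|p)$. By the equality case of the log-sum inequality, for $M$-almost every $u$ the ratio $q_i/p_i$ is constant on $\{i:u_i\neq0\}$. In particular $u_ku_l=0$. Rotate $\sigma_p$ slightly in the $(k,l)$ plane. The resulting state $\rho$ has diagonal $r=p+\epsilon(e_l-e_k)$ with $\epsilon>0$ small, and $M$ does not see its off-diagonal entries. Therefore
\[
D_M(\sigma_q\|\rho)\leq D(q\|r)=D(q\|p)-\epsilon\Big(\frac{q_l}{p_l}-\frac{q_k}{p_k}\Big)+O(\epsilon^2)<D(q\|p),
\]
a contradiction.

\medskip
(iv) Summing a vector majorized by $p^{(m)}$ over $d$ blocks of length $m$ gives a vector majorized by $p$. Hence $\Iloc(q^{(m)},p^{(m)})\geq D_\prec(q^{(m)}\|p^{(m)})\geq D_\prec(q\|p)$.

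Let $r$ attain $D_\prec(q\|p)$. Choose permutations $y^1,\dots,y^m$ of $p$ whose average $\bar y$ tends to $r$ as $m\to\infty$. Let $T_k=\diag(y^1_k,\dots,y^m_k)$ and $\rho=\frac1m\bigoplus_{k=1}^dWT_kW^\dagger$, with $W$ Haar distributed on $U(m)$. This state has spectrum $p^{(m)}$.

For a unit vector $u=\bigoplus_ku_k$, the variable $X=m\lan u|\rho|u\ran$ is at least $p_d$ and has mean $\sum_k\|u_k\|^2\bar y_k$. Its $k$th summand has standard deviation at most $\|u_k\|^2/\sqrt{m+1}$, so its variance is at most $1/(m+1)$. Taylor's theorem gives $\esp\log X\geq\log\esp X-1/(2p_d^2(m+1))$. As in (ii), it follows that
\[
\Iloc(q^{(m)},p^{(m)})\leq D(q\|\bar y)+\frac1{2p_d^2(m+1)},
\]
and the right-hand side tends to $D_\prec(q\|p)$. \qed

\section{Proof of theorem \ref{th:eff}}\label{app:eff}
Let $\kappa$ be the claimed efficiency. Write $\sigma^*=\sigma_{p^*}=\sum_i\lambda_i\Pi_i$, with distinct $\lambda_i$ and $\tr\Pi_i=m_i$. By theorem \ref{th:main}, the question is for which $c$ one has $V(cD)\leq0$ for some $K$. For Hermitian $X$ on $\mathbb C^k$, recall that
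\begin{equation}\label{eq:second}
\int\lan u|X|u\ran^2du=\frac{\tr X^2+(\tr X)^2}{k(k+1)} .
\end{equation}

\emph{Upper bound.} Let $c>0$ and $V(cD)\leq0$. For every $\delta>0$ there is a pair $(a,M)$ with $cD(a\|\spec\rho)\leq D_M(\sigma^*\|\rho)+\delta$ on $\mathcal S_K$. The choice $\rho=\sigma^*$ shows that $a\to p^*$ as $\delta\to0$. Hence
\[
cD(p^*\|p)\leq\Iloc(p^*,p)\qquad(p\in K),
\]
and in particular $c\leq1$.

Let $m\geq2$, and let $\Pi$ project onto an eigenspace of dimension $m$, with eigenvalue $\lambda$. Take a traceless Hermitian $X\neq0$ and a unitary $U$, both on this eigenspace, and let $\rho=\sigma^*+\epsilon UXU^\dagger$. Its spectrum $p$ does not depend on $U$, and
\[
D(p^*\|p)=\frac{\epsilon^2\tr X^2}{2\lambda}+O(\epsilon^3).
\]
Put $s=\lan u|\sigma^*|u\ran\geq\lambda\|\Pi u\|^2$ and $x=\lan u|UXU^\dagger|u\ran$. The ratio $x/s$ is bounded, so
\[
D_M(\sigma^*\|\rho)=\frac{\epsilon^2}2\int\frac{x^2}s\,M(du)+O(\epsilon^3)
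\]
uniformly in $M$ and $U$. By (\ref{eq:second}), the Haar average of $x^2$ is $\|\Pi u\|^4\tr X^2/(m(m+1))$. Also $\int\|\Pi u\|^2M(du)=m$. Thus $\Iloc(p^*,p)\leq\epsilon^2\tr X^2/(2\lambda(m+1))+O(\epsilon^3)$, and $c\leq1/(m+1)$.

\medskip
\emph{Lower bound.} Let $0<c<\kappa$, and fix $\beta>0$ with $c<(1-\beta)\kappa$. Let $M_0$ be the sum of the uniform measurements on the eigenspaces of $\sigma^*$, and let $M=(1-\beta)M_0+\beta M_{\mathrm{unif}}$. Put $|y|_*^2=\sum_ky_k^2/p_k^*$, and let $K$ be a small closed ball about $p^*$ in $\Delta$ for this norm. Below, $o(1)$ refers to the radius tending to zero, and all estimates are uniform in $q$ and $\rho$.

Given $q\in\Delta$, let $a$ be the nearest point of $K$. Let $\rho$ have spectrum $p\in K$, and set $X=\rho-\sigma_q$ and $\epsilon=|a-p|_*$. Since $K$ is convex, $\epsilon\leq|q-p|_*$. Moreover $D(a\|p)=(1+o(1))\epsilon^2/2$. It must be shown that $D_M(\sigma_q\|\rho)\geq cD(a\|p)$. If $\beta c_d\|X\|_2^2\geq\epsilon^2$, this follows from (\ref{eq:unif}).

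Otherwise $\|q-p\|_2\leq\|X\|_2=O(\epsilon)$, so $\sigma_q$ and $\rho$ are both within $o(1)$ of $\sigma^*$. Let $X_i=\Pi_iX\Pi_i$. Expanding the integrand of $D_{M_0}$ and using (\ref{eq:second}),
\[
D_{M_0}(\sigma_q\|\rho)=(1+o(1))\sum_i\frac{\tr X_i^2+(\tr X_i)^2}{2\lambda_i(m_i+1)}\geq(1-o(1))\,\frac\kappa2\sum_i\frac{\tr X_i^2}{\lambda_i}.
\]
In the last step, $(\tr X_i)^2=\tr X_i^2$ was used for the blocks with $m_i=1$.

Let $p'$ be the spectrum of $\sum_i\Pi_i\rho\Pi_i$. The spectra of different blocks are separated by a fixed gap. The Hoffman-Wielandt inequality in each block therefore gives $\sum_i\tr X_i^2/\lambda_i\geq|q-p'|_*^2$. The off-diagonal blocks of $\rho$ are those of $X$. Because of the gap they move the eigenvalues only to second order, so $|p-p'|_*=O(\epsilon^2)$; see \cite{Mathias}. Hence $|q-p'|_*\geq(1-o(1))\epsilon$, and
\[
D_M(\sigma_q\|\rho)\geq(1-o(1))(1-\beta)\kappa\,\epsilon^2/2\geq cD(a\|p)
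\]
once $K$ is small enough. \qed

\section{Proof of theorem \ref{th:gap}}\label{app:gap}
Let $T_1,\dots,T_n$ be the non-identity Pauli matrices on $\mathbb C^d$, each taken with both signs, so that $n=2(d^2-1)\geq6$. Fix distinct $x_j\in(0,1/2)$. For small $\epsilon\leq1/2$ and $\theta<1/3$, define
\[
\chi_j=\frac{\id+\epsilon T_j}d,\qquad\psi_j\propto(1,\theta x_j,\theta x_j^2),\qquad\tau_j=\chi_j\otimes|\psi_j\ran\lan\psi_j| .
\]
Any three of the unit vectors $\psi_j$ are linearly independent. The exponents are first estimated for this family, which is then perturbed to have full rank.

\medskip
\emph{Collective measurements.} By \cite{NS}, the error exponent for two states is at most $-\log\inf_{0\leq s\leq1}\tr\tau_i^s\tau_j^{1-s}$. Take $T_i\neq\pm T_j$, and let $f_s=\frac12[(1+\epsilon)^s+(1-\epsilon)^s]$. Then $\tr\chi_i^s\chi_j^{1-s}=f_sf_{1-s}\geq f_{1/2}^2$, so
\begin{equation}\label{eq:all}
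\xi_{\ALL}\leq-\log\frac{1+\sqrt{1-\epsilon^2}}2+O(\theta^2).
\end{equation}

\emph{Separable measurements.} For each triple of indices, apply lemma \ref{lem:excl} to the second factors of $m+1$ new copies and discard the index obtained. The number of copies used does not depend on $N$. The true index is never discarded, and at most two indices survive.

If $i$ and $j$ survive, measure the first factor of each remaining copy in an eigenbasis of $T_i-T_j$ and decide by maximum likelihood. The whole procedure is a separable measurement. The two single-copy distributions $y$ and $y'$ have entries at most $(1+\epsilon)/d$, so
\[
1-\sum_k\sqrt{y_ky_k'}=\frac12\sum_k\frac{(y_k-y_k')^2}{(\sqrt{y_k}+\sqrt{y_k'})^2}\geq\frac{\epsilon^2\tr(T_i-T_j)^2}{8d(1+\epsilon)} .
\]
Since $\tr(T_i-T_j)^2\geq2d$, the Bhattacharyya bound gives
\begin{equation}\label{eq:sep}
\xi_{\SEP}\geq\frac{\epsilon^2}{4(1+\epsilon)} .
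\end{equation}

\emph{LOCC.} Let $\pi$ be uniform. Suppose that all error probabilities of an LOCC test are at most $e^{-N\xi}$. Group the outcomes by the decision, and use H\"older's inequality and lemma \ref{lem:dual}(ii). This gives $h(\pi)^N\leq ne^{-N\xi(n-1)/n}$, so $\xi_{\LOCC}\leq-\frac65\log h(\pi)$.

For a unit vector $v\in\mathbb C^d$, the sum of $\lan v|T|v\ran^2$ over the unsigned non-identity Pauli matrices $T$ is $d-1$. Also $1-\epsilon^2y\geq(1-\epsilon^2)^y$ for $y\in[0,1]$. Hence
\[
\prod_j\lan v|\chi_j|v\ran^{1/n}=\frac1d\prod_T\big(1-\epsilon^2\lan v|T|v\ran^2\big)^{1/n}\geq\frac\alpha d,\qquad\alpha=(1-\epsilon^2)^{1/(2d+2)} .
\]
Let $b_\theta=(1-\sqrt{3\theta})^2/(1+\theta^2)$ and
\[
Y=\frac{\alpha b_\theta}d\,\id\otimes\diag(1,-\theta,-\theta).
\]
To check that $Y$ is feasible in lemma \ref{lem:dual}(i), write $u=v\otimes e_1+w$ with $w\perp\mathbb C^d\otimes e_1$. If $\theta\|w\|^2\geq\|v\|^2$, then $\lan u|Y|u\ran\leq0$. Otherwise $\lan u|\tau_j|u\ran\geq\lan v_j|\chi_j|v_j\ran/(1+\theta^2)$ for a vector $v_j$ with $\|v_j-v\|\leq\theta\|w\|\leq\sqrt\theta\|v\|$. The condition number of $\chi_j$ is at most $3$, so $\lan u|\tau_j|u\ran\geq b_\theta\lan v|\chi_j|v\ran$. Therefore
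\[
g_\pi(|u\ran\lan u|)\geq\alpha b_\theta\|v\|^2/d\geq\lan u|Y|u\ran .
\]
It follows that $h(\pi)\geq\alpha b_\theta(1-2\theta)$, and
\begin{equation}\label{eq:locc}
\xi_{\LOCC}\leq-\frac{3\log(1-\epsilon^2)}{5(d+1)}+O(\sqrt\theta).
\end{equation}

Choose $\epsilon$ small and then $\theta$ small. The bounds (\ref{eq:all}) and (\ref{eq:sep}) are then both $(1+o(1))\epsilon^2/4$, and (\ref{eq:locc}) is $(1+o(1))\,3\epsilon^2/(5(d+1))$. Since $12/5<3$, both inequalities of the theorem hold with room to spare.

\medskip
\emph{Full rank.} Replace $|\psi_j\ran\lan\psi_j|$ by $(1-t)|\psi_j\ran\lan\psi_j|+t\id/3$. This applies a channel to each copy, so (\ref{eq:all}) and (\ref{eq:locc}) remain valid. Each use of lemma \ref{lem:excl} now returns the true index with probability at most $(m+1)t$.

For each triple, repeat the measurement $N'=\lfloor\beta N\rfloor$ times and discard the most frequent outcome. The true index is discarded with probability at most $n^32^{N'}((m+1)t)^{N'/3}$. Choose $\beta$ so small that the fraction of copies spent in this way is negligible. Then choose $t$ so small that this probability decays with an exponent larger than (\ref{eq:sep}). The bound (\ref{eq:sep}) thus holds up to an arbitrarily small loss. \qed

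\end{document}
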